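\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}
\title{Sequence Reconstruction for Burst-Correcting Codes under Multiple Bursts of Insertions or Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
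\maketitle

\begin{abstract}
A codeword of a $q$-ary length-$n$ code correcting $\ell-1$ bursts is read repeatedly, and each read suffers $t\geq\ell$ bursts of length exactly $b$. In the worst case, the number of distinct reads needed to identify it is one more than the largest intersection of two radius-$t$ balls whose radius-$(\ell-1)$ balls are disjoint. This quantity has been studied for $b=1$ and for $\ell=1$. We treat general $b$ and $\ell$.
\begin{itemize}
\item \textbf{Insertion Case:} We determine the largest intersection exactly, for all $q,b,\ell,t$ and every length $n$ at which such a code can have two codewords. One pair of centers is extremal for every $t$. The known rule that bursts multiply the answer for $b=1$ by $q^{t(b-1)}$ holds for $\ell=1$ but fails in general.

\item \textbf{Deletion Case:} For fixed $q,b\geq 2$ and $t\geq\ell\geq1$, the largest intersection is $\frac{c}{(t-\ell)!}n^{t-\ell}+O(n^{t-\ell-1})$, where $c$ does not depend on $t$. If $b=2$ or $b\geq 5\ell^3+2$, then $c$ is the generalized central trinomial coefficient
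\[
T_\ell(b)=[X^\ell Y^\ell](X^2+bXY+Y^2)^\ell .
\]
For every $\ell$ and every $b\geq 35$, we prove that $T_\ell(b)\leq c\leq\sqrt{(b-2)/(b-34)}\;T_\ell(b)$.
\end{itemize}
\end{abstract}

\section{Introduction}

In Levenshtein's reconstruction model \cite{Lev-IT,Lev-JCTA}, a receiver holds several distinct noisy copies of one codeword. The codeword is guaranteed to be identifiable precisely when the number of copies exceeds the largest intersection of two error balls centered at codewords. A storage system that supplies many reads will usually also use an error-correcting code. One therefore wants to know how many reads are needed when the channel makes more errors than the code corrects.

For isolated insertions and deletions, this question has a long history. Levenshtein \cite{Lev-JCTA} settled the uncoded case. Sala \textit{et al.} \cite{Sala} found the exact answer for $t$ insertions and codes correcting $\ell-1$ insertions. For deletions, Gabrys and Yaakobi \cite{GY} solved the binary case $\ell=2$; see \cite{WLF} for larger alphabets. Pham \textit{et al.} \cite{PGK} showed that the binary answer is asymptotic to $\binom{2\ell}{\ell}n^{t-\ell}/(t-\ell)!$, and Sun and Ge \cite{SG} extended this to every alphabet.

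Much less is known when errors come in bursts of length $b$. Sun \textit{et al.} \cite{SXG} treated one burst. Lan \textit{et al.} \cite{LSYG} treated $t$ bursts without coding, for insertions over every alphabet and for deletions over the binary alphabet, and they left the case of a proper codebook as an open question. Bounds on the sizes of the relevant codes appear in \cite{LSYG,WKYD}. Here we study that question for codes correcting a prescribed number of bursts.

\subsection{Bursts of Insertions}
A \textbf{$b$-burst-insertion} places a block of $b$ symbols anywhere in a sequence. Let $\cI_{t,b}(\bx)$ be the set of results of $t$ such operations on $\bx\in\Sigma_q^n$. By \cite{LSYG}, its size is always
\[
I_{q,b}(n,t)=q^{t(b-1)}\sum_{i=0}^t\binom{n+t}{i}(q-1)^i .
\]
For $t\geq\ell\geq1$ and $n\geq(\ell-1)b+1$, put
\[
N^+_{q,b}(n,\ell,t):=\max\{|\cI_{t,b}(\bx)\cap\cI_{t,b}(\by)|:\ \bx,\by\in\Sigma_q^n,\ \cI_{\ell-1,b}(\bx)\cap\cI_{\ell-1,b}(\by)=\emptyset\}.
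\]
No such pair exists for smaller $n$, since $\bx\circ0^{(\ell-1)b-n}\circ\by$ then lies in both balls of radius $\ell-1$.

\subsection{Bursts of Deletions}
A \textbf{$b$-burst-deletion} removes $b$ consecutive symbols. Let $\cD_{t,b}(\bx)$ be the set of results of $t$ such operations on $\bx$. For $t\geq\ell\geq1$ and $n\geq tb$, put
\[
N^-_{q,b}(n,\ell,t):=\max\{|\cD_{t,b}(\bx)\cap\cD_{t,b}(\by)|:\ \bx,\by\in\Sigma_q^n,\ \cD_{\ell-1,b}(\bx)\cap\cD_{\ell-1,b}(\by)=\emptyset\}.
\]
In either setting, a pair satisfying the disjointness condition is called \textbf{admissible}.

\subsection{Problem Descriptions}
A code corrects $\ell-1$ bursts exactly when all its pairs of distinct codewords are admissible. Hence $N^\pm_{q,b}(n,\ell,t)+1$ is the least number of distinct reads that suffices for every such code.

\begin{problem}[\textbf{Burst-Insertion Channels}]\label{pro:ins}
Determine $N^+_{q,b}(n,\ell,t)$.
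\end{problem}

\begin{problem}[\textbf{Burst-Deletion Channels}]\label{pro:del}
Determine the leading term of $N^-_{q,b}(n,\ell,t)$ as $n\to\infty$.
\end{problem}

\subsection{Our Contributions}
Section \ref{sec:ins} solves Problem \ref{pro:ins} for all parameters. The cases $b=1$ and $\ell=1$ are due to \cite{Sala} and \cite{LSYG}, respectively. We embed both centers greedily in one random sequence and find a stopping rule whose outcome has the same distribution for every admissible pair.

Section \ref{sec:del} concerns Problem \ref{pro:del} for $b\geq2$ and every alphabet. We obtain the order of growth in all cases. We obtain the exact leading constant for $b=2$ and for $b\geq5\ell^3+2$. For $b\geq35$, we determine the constant within a factor $1+O(1/b)$, uniformly in $\ell$. Apart from $\ell=1$, and $\ell=2$ with $b\geq5$, its exact value for $3\leq b<5\ell^3+2$ remains open.

When $b=1$, the sharp deletion constant can be obtained by comparing common subsequences with common supersequences \cite{ABGHK}. For long bursts this comparison cannot be sharp: our insertion constant is exponential in $b$, while our deletion constant is polynomial. We instead bound the common descendants by labelled lattice paths, and show that each label available on one diagonal of the lattice removes label pairs from the neighboring diagonals.

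\section{Notations}
We write $\Sigma_q=\{0,\ldots,q-1\}$ and $[i,j]=\{i,\ldots,j\}$, which is empty if $i>j$. For a sequence $\bx$, we denote its length by $|\bx|$, its substring on $[i,j]$ by $\bx_{[i,j]}$, and its suffix starting at position $i$ by $\bx_{\geq i}$. Concatenation is written $\circ$, and $[u^t]H$ is the coefficient of $u^t$ in a power series $H$.

We write $\bz\preceq\bx$, and call $\bz$ a \textbf{descendant} of $\bx$, if $\bz\in\cD_{t,b}(\bx)$ for some $t\geq0$. This is equivalent to $\bx\in\cI_{t,b}(\bz)$. The relation is transitive and is preserved by concatenation. A burst does not change the positions of the surviving symbols modulo $b$, which gives the following description.

\begin{claim}\label{cla:basic}
Let $|\bx|=m+tb$ and $|\bz|=m$. Then $\bz\preceq\bx$ if and only if there is a nondecreasing \textbf{shift function} $f:[1,m]\to[0,t]$ with $z_i=x_{i+bf(i)}$ for all $i$. Consequently, if $\bz\preceq\bx$ and $m\geq1$, then $\bz_{\geq2}\preceq\bx_{\geq2}$. If moreover $z_1\neq x_1$, then $\bz\preceq\bx_{\geq b+1}$.
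\end{claim}

\section{Burst-Insertion Channels}\label{sec:ins}
Throughout this section, $q\geq2$, $b,\ell\geq1$, and $n\geq n_0:=(\ell-1)b+1$.

\subsection{An Extremal Pair of Centers}

\begin{theorem}\label{thm:pair}
Let $\be\in\Sigma_q^n$ have ones at positions $1,b+1,\ldots,n_0$ and zeros elsewhere. Then $(0^n,\be)$ is admissible, and for every $t\geq\ell$,
\[
N^+_{q,b}(n,\ell,t)=|\cI_{t,b}(0^n)\cap\cI_{t,b}(\be)|.
\]
\end{theorem}

Let $z_1z_2\cdots$ be independent uniform symbols of $\Sigma_q$. Extend $\bx\in\Sigma_q^n$ by infinitely many zeros. The \textbf{scanner} of $\bx$ starts by examining position $1$. On examining position $i$, it compares $z_i$ with the first unmatched symbol of $\bx$. If they agree, it \textbf{matches} that symbol and examines $i+1$ next. Otherwise it \textbf{skips} the block $[i,i+b-1]$ and examines $i+b$ next.

Let $F_{\bx}$ be the number of skips before the $n$-th match. By Claim \ref{cla:basic}, $\bx\preceq\bz_{[1,n+tb]}$ if and only if $F_{\bx}\leq t$. Therefore
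\begin{equation}\label{eq:prob}
|\cI_{t,b}(\bx)\cap\cI_{t,b}(\by)|=q^{n+tb}\Pr[\max\{F_{\bx},F_{\by}\}\leq t].
\end{equation}
For a single scanner, the numbers of skips before successive matches are independent, each with generating function
\[
\gamma=\gamma(u):=\frac1{q-(q-1)u}.
\]
In particular,
\begin{equation}\label{eq:ball}
I_{q,b}(n,t)=q^{n+tb}[u^t]\frac{\gamma^n}{1-u}.
\end{equation}

Now run the scanners of $\bx$ and $\by$ on the same sequence, one position at a time. A position is \textbf{common} if both examine it. On reaching a common position, their numbers of matches are congruent modulo $b$, and one of two things happens.
\begin{itemize}
\item If they await the same symbol, they move together until both match it. We call this a \textbf{joint step}.
\item Otherwise an \textbf{excursion} begins. It ends just before the next common position.
\end{itemize}
At the first position of an excursion, only $\bx$ matches with probability $1/q$, only $\by$ matches with probability $1/q$, and both skip otherwise. Each later position of the excursion is examined by at most one scanner, which matches with probability $1/q$. Thus the \textbf{pattern} of matches and skips in an excursion has a fixed distribution, independent of $\bx$, $\by$ and the past.

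We keep two counters. The counter $A_{\bx}$ is the sum, over all excursions so far including the current one, of $\lceil i/b\rceil$, where $i$ is the number of symbols of $\bx$ matched in that excursion. The counter $A_{\by}$ is defined in the same way. We \textbf{stop} when one counter first equals $\ell$. Its scanner is the \textbf{winner}, and the other is the \textbf{loser}. There is no tie, since no position of an excursion is matched by both scanners.

\begin{lemma}\label{lem:stop}
If $(\bx,\by)$ is admissible, the stop occurs no later than the $n$-th match of either scanner.
\end{lemma}

\begin{IEEEproof}
Suppose that $\bx$ makes its $n$-th match no later than $\by$ does, and that $A_{\bx}\leq\ell-1$ at that moment. Cut $\bx$ and $\by$ into the pairs of pieces $(\bx',\by')$ matched in the successive joint steps and excursions. If the last of these is an excursion, add the unmatched part of $\by$ to its piece. Otherwise pair that part with an empty piece of $\bx$. In every pair, $|\bx'|\equiv|\by'|\pmod b$.

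For a joint step, keep the shared symbol. For any other pair, take $\bx'\circ0^k\circ\by'$, where $k=b\lceil|\bx'|/b\rceil-|\bx'|$. This sequence has both pieces as descendants. The concatenation of all these sequences has length $n+bA_{\bx}$ and has $\bx$ and $\by$ as descendants. Appending zeros if necessary, we contradict admissibility.
\end{IEEEproof}

Let $s$ and $j$ be the numbers of skips and matches made by the loser within excursions up to the stop. They are determined by the patterns alone. Hence the formal power series
\begin{equation}\label{eq:K}
K_\ell(u):=\mathbb{E}[u^s\gamma^{-j}]
\end{equation}
depends only on $q$, $b$ and $\ell$.

\begin{lemma}\label{lem:law}
Let $(\bx,\by)$ be admissible, and let $F\in\{F_{\bx},F_{\by}\}$ be the variable belonging to the loser. Then $\mathbb{E}[u^F]=K_\ell(u)\gamma^n$.
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:stop}, the loser has made fewer than $n$ matches at the stop. Condition on the patterns up to the stop. They determine $s$, $j$, and the symbols handled in joint steps. Each of the loser's other $n-j$ symbols is matched either in an earlier joint step or after the stop. The skips in joint steps are independent of the patterns, and all comparisons after the stop involve fresh random symbols. So $F-s$ is a sum of $n-j$ independent variables with generating function $\gamma$.
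\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pair}]
A sequence in $\cI_{\ell-1,b}(0^n)$ has at most $\ell-1$ ones at positions congruent to $1$ modulo $b$. A sequence in $\cI_{\ell-1,b}(\be)$ has at least $\ell$. So the pair is admissible.

For every admissible pair, $\max\{F_{\bx},F_{\by}\}\geq F$, and by Lemma \ref{lem:law} the distribution of $F$ does not depend on the pair. By (\ref{eq:prob}), it suffices to show that $\max\{F_{\bx},F_{\by}\}=F$ for $(\bx,\by)=(0^n,\be)$.

For this pair, until the stop, each counter equals the number of matched symbols whose indices are congruent to $1$ modulo $b$. Indeed, suppose this holds at a common position before the stop. The two awaited indices are then at most $n_0$ and are congruent modulo $b$. An excursion begins if and only if they are congruent to $1$, so the property persists through the next joint step or excursion.

The winner is therefore the first scanner to make its $n_0$-th match. All later symbols of both sequences are zero. For $k\geq n_0$, a scanner's $k$-th match is at a position congruent to $k$, and its next match is at the first later zero in a position congruent to $k+1$. By induction,
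\begin{equation}\label{eq:ahead}
\text{for every }k\geq n_0,\text{ the winner makes its $k$-th match no later than the loser.}
\end{equation}
Taking $k=n$ completes the proof.
\end{IEEEproof}

\subsection{The Maximum Intersection Size}
We now compute $K_\ell$. For $h\geq1$, let $\nu(h,\omega)$ count the tuples of positive integers $(\omega_1,\ldots,\omega_h)$ with sum $\omega$ such that $\omega_1\leq b-1$ and $\omega_k+\omega_{k+1}\leq b$ for all $k<h$. Put $\nu(0,0)=1$ and $\nu(0,\omega)=0$ for $\omega>0$. Define
\begin{align*}
M_h&:=X^{\lceil(h+1)/2\rceil}Y^{\lfloor(h+1)/2\rfloor}+X^{\lfloor(h+1)/2\rfloor}Y^{\lceil(h+1)/2\rceil},\\
\Theta&:=\Big(1-\frac2q\Big)u+\sum_{h,\omega\geq0}\nu(h,\omega)\Big(1-\frac1q\Big)^hq^{2\omega-(h+1)b}\,
\gamma^{\,\omega\bmod b}\Big(\frac u{XY}\Big)^{\lfloor\omega/b\rfloor}M_h .
\end{align*}
Let $G_\ell$ consist of the terms of $1/(1-\Theta)$ whose degrees in $X$ and in $Y$ are both less than $\ell$.

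\begin{theorem}\label{thm:ins}
For $q\geq2$, $b\geq1$, $t\geq\ell\geq1$ and $n\geq(\ell-1)b+1$, we have
\[
N^+_{q,b}(n,\ell,t)=\sum_{r=\ell}^t\kappa_r\,I_{q,b}(n,t-r),\qquad \kappa_r:=q^{rb}[u^r]K_\ell(u),
\]
where
\begin{equation}\label{eq:Kformula}
K_\ell(u)=\sum_{\max\{a,a'\}\geq\ell}u^{\max\{a,a'\}}\gamma^{-b\min\{a,a'\}}\,[X^aY^{a'}](\Theta G_\ell).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:pair} and its proof, $N^+_{q,b}(n,\ell,t)=q^{n+tb}[u^t]K_\ell\gamma^n/(1-u)$. In view of (\ref{eq:ball}), it remains to prove (\ref{eq:Kformula}). We work with the pair $(0^n,\be)$.

Each further comparison by the loser multiplies $u^s\gamma^{-j}$ by a factor of conditional mean $\frac1q\gamma^{-1}+(1-\frac1q)u=1$. Within an excursion, a scanner makes at most $b$ matches in a row. So, modulo any fixed power of $u$, only boundedly many further comparisons in the current excursion matter. We may therefore evaluate (\ref{eq:K}) at the end of the excursion containing the stop. By (\ref{eq:ahead}), the loser then has at least as many skips as the winner.

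Consider an excursion whose first position is matched by one scanner. List its skipped blocks as $B_0,\ldots,B_h$ from left to right. Each $B_k$ with $k\geq1$ starts inside $B_{k-1}$, after its first position, and the two scanners own the blocks alternately. Blocks with the same owner are disjoint. Hence the possible overlaps $\omega_k=|B_{k-1}\cap B_k|$ are exactly the tuples counted by $\nu(h,\omega)$. The matches occur at the $(h+1)b-2\omega$ positions covered by just one block. For a given owner of $B_0$, the pattern thus has probability $(1-1/q)^hq^{2\omega-(h+1)b}$. The only other pattern has probability $1-2/q$ and consists of one block skipped by both scanners; for it we put $\omega=b$.

If $\bx$ skips $f$ times and $\by$ skips $g$ times in an excursion, they match $gb-\omega$ and $fb-\omega$ symbols, respectively. So $A_{\bx}$ increases by $g-\lfloor\omega/b\rfloor$ and $A_{\by}$ increases by $f-\lfloor\omega/b\rfloor$. It follows that $\Theta$ is the expectation, over one excursion, of
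\[
X^{\text{increase of }A_{\bx}}\;Y^{\text{increase of }A_{\by}}\;u^{\lfloor\omega/b\rfloor}\gamma^{\,\omega\bmod b}.
\]
If the final counters are $a$ and $a'$, then summing over the excursions gives
\[
s=\max\{a,a'\}+\sum\lfloor\omega/b\rfloor,\qquad j=b\min\{a,a'\}-\sum(\omega\bmod b).
\]
The series $G_\ell$ accounts for the excursions before the last one, and $\Theta$ accounts for the last. This proves (\ref{eq:Kformula}).
\end{IEEEproof}

\begin{corollary}\label{cor:ins}
Put $W_0=1$ and $W_h=\sum_{\omega=h}^{b-1}\binom{\omega-1}{h-1}(q-1)^hq^{\omega-h}$ for $h\geq1$. Then
\[
N^+_{q,b}(n,\ell,\ell)=\kappa_\ell=[X^\ell Y^\ell]\frac1{1-\sum_{h=0}^{b-1}W_hM_h}.
\]
For fixed $q,b,\ell,t$, we have $N^+_{q,b}(n,\ell,t)\sim\kappa_\ell\big((q-1)q^{b-1}n\big)^{t-\ell}/(t-\ell)!$ as $n\to\infty$.
\end{corollary}

\begin{IEEEproof}
At $u=0$ we have $\gamma=1/q$, and only terms with $\omega<b$ remain in $\Theta$. For these, the inequalities defining $\nu$ hold automatically, so $\Theta=\sum_hW_hq^{-(h+1)b}M_h$. In $q^{\ell b}[u^\ell]K_\ell$ all powers of $q^b$ cancel. What is left is the weighted number of lattice paths with steps given by the monomials of $\sum_h W_hM_h$, stopped on reaching a point with $\max\{a,a'\}=\ell$. Each such path has exactly one continuation to $(\ell,\ell)$, and that continuation has weight $1$. The asymptotic formula follows from Theorem \ref{thm:ins}.
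\end{IEEEproof}

\begin{remark}
Lan \textit{et al.} \cite{LSYG} proved that $N^+_{q,b}(n,1,t)=q^{t(b-1)}N^+_{q,1}(n,1,t)$. The same rule for general $\ell$ would give $\kappa_\ell=\binom{2\ell}{\ell}q^{\ell(b-1)}$. However, $W_1=q^{b-1}-1$ and $W_h\leq b^hq^b$, so $\kappa_\ell\sim2^\ell q^{\ell(b-1)}$ as $b\to\infty$ with $q$ and $\ell$ fixed. The rule already fails for $q=b=\ell=t=2$, where the answer is $22$ rather than $24$.
\end{remark}

\section{Burst-Deletion Channels}\label{sec:del}
Throughout this section, $q,b\geq2$ and $w:=b-2$. Define
\begin{align*}
T_\ell(b)&:=[X^\ell Y^\ell](X^2+bXY+Y^2)^\ell=\sum_{k=0}^\ell\binom{\ell}{k}\binom{2k}{k}w^{\ell-k},\\
U_\ell(b)&:=\sum_{k=0}^\ell\binom{\ell+k}{2k}\binom{2k}{k}w^{\ell-k},
\qquad\qquad c_{q,b}(\ell):=\sup_{n\geq\ell b}N^-_{q,b}(n,\ell,\ell),
\end{align*}
with $0^0=1$.

\begin{theorem}\label{thm:del}
For fixed $q,b\geq2$ and $t\geq\ell\geq1$,
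\begin{equation}\label{eq:asym}
N^-_{q,b}(n,\ell,t)=\frac{c_{q,b}(\ell)}{(t-\ell)!}\,n^{t-\ell}+O(n^{t-\ell-1}).
\end{equation}
The constant has the following properties.
\begin{enumerate}[(i)]
\item $T_\ell(b)\leq c_{q,b}(\ell)\leq U_\ell(b)$.
\item $c_{q,b}(\ell)=T_\ell(b)$ in each of these cases: $b=2$; $\ell=1$; $\ell=2$ and $b\geq5$; $b\geq5\ell^3+2$.
\item If $b\geq35$, then $c_{q,b}(\ell)\leq\sqrt{(b-2)/(b-34)}\;T_\ell(b)$ for every $\ell$.
\end{enumerate}
\end{theorem}

The value $c_{q,b}(1)=b$ is due to \cite{SXG}.

\subsection{Reduction to the Case $t=\ell$}
This step adapts to bursts the decomposition by maximal common subsequences of Sun and Ge \cite{SG}. A common descendant of two sequences is \textbf{maximal} if it is not a descendant of a longer one.

\begin{lemma}\label{lem:max}
If $|\bx|=m+ab$ and $|\by|=m+a'b$, then $\bx$ and $\by$ have at most $(b+1)^{a+a'}$ maximal common descendants of length $m$.
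\end{lemma}

\begin{IEEEproof}
We use induction on $a+a'$; the case $aa'=0$ is trivial. Let $p-1$ be the length of the longest common prefix of $\bx_{[1,m]}$ and $\by_{[1,m]}$, and let $\bz$ be maximal of length $m$.

Suppose that $\bz$ first differs from this prefix at a position $j<p$. By Claim \ref{cla:basic}, $\bz_{\geq j}$ is a common descendant of $\bx_{\geq j+b}$ and $\by_{\geq j+b}$. If $j+b\leq p$, then $\bx_{[1,j+b-1]}\circ\bz_{\geq j}$ contradicts maximality. So there are at most $b-1$ choices of $j$.

Otherwise $\bz$ starts with the whole prefix. If $p=m+1$, this determines $\bz$. If $p\leq m$, then $\bz_{\geq p}$ is a common descendant of $(\bx_{\geq p+b},\by_{\geq p})$ or of $(\bx_{\geq p},\by_{\geq p+b})$.

There are at most $b+1$ cases in all. In each, the suffix of $\bz$ is maximal for the indicated pair, since otherwise we could prepend the common prefix to a longer descendant. The induction hypothesis finishes the proof.
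\end{IEEEproof}

\begin{lemma}\label{lem:lift}
The constant $c=c_{q,b}(\ell)$ is finite, and (\ref{eq:asym}) holds.
\end{lemma}

\begin{IEEEproof}
For an admissible pair, every common descendant of length $n-\ell b$ is maximal, so $c$ is finite. Every element of $\cD_{t,b}(\bx)\cap\cD_{t,b}(\by)$ descends from a maximal common descendant of length $n-rb$ for some $r\in[\ell,t]$. Hence
\[
N^-_{q,b}(n,\ell,t)\leq c\binom n{t-\ell}+\sum_{r=\ell+1}^t(b+1)^{2r}\binom n{t-r}.
\]
Conversely, fix an admissible pair $(\bx,\by)$ attaining $c$, and let $\bv$ be a prefix of $0^b1^b0^b1^b\cdots$. The pair $(\bx\circ\bv,\by\circ\bv)$ is admissible, as one sees by restricting shift functions to an initial interval. Its radius-$t$ balls share at least $c\,|\cD_{t-\ell,b}(\bv)|$ sequences. Finally, $|\cD_{r,b}(\bv)|=\sum_{i=0}^r\binom{|\bv|-rb}{i}$ for $|\bv|>rb$ by \cite{LSYG}.
\end{IEEEproof}

\subsection{A Lower Bound}
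As in the construction of \cite{PGK} for $b=1$, we place $\ell$ separated defects in a periodic sequence. Here each defect is one flipped symbol.

\begin{lemma}\label{lem:lower}
$c_{q,b}(\ell)\geq T_\ell(b)$.
\end{lemma}

\begin{IEEEproof}
Put $p_k=k(\ell+2)b$ and $n=p_{\ell+1}$. Let $\by$ be the prefix of length $n$ of $0^b1^b0^b\cdots$, and obtain $\bx$ by flipping the bits at $p_1,\ldots,p_\ell$. Since $y_{i+b}=1-y_i$, shift functions $f$ for $\bx$ and $g$ for $\by$ give the same sequence if and only if
\begin{equation}\label{eq:parity}
f(i)+g(i)\text{ is odd}\iff i+bf(i)\in\{p_1,\ldots,p_\ell\}\qquad\text{for all }i.
\end{equation}
The intervals $J_k=[p_k-(\ell+1)b,\,p_k+1]$, $k\in[1,\ell]$, are disjoint and lie in $[1,n-\ell b]$.

Suppose that (\ref{eq:parity}) holds with $f,g\leq\ell-1$. Consider the last $i$ with $i+bf(i)<p_k$ and the first $i'$ with $i'+bf(i')>p_k$. Both lie in $J_k$, and neither reads a flipped position, so $f+g$ is even at both. Between them, either $p_k$ is read and $f+g$ is odd, or $p_k$ is deleted and $f$ increases. Thus $f+g$ increases by at least $2$ within each $J_k$. This contradicts $f+g\leq2\ell-2$, so the pair is admissible.

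Now build $f$ and $g$ from left to right, starting from zero. On entering $J_k$ with current value $f$, let $i=p_k-bf$ and choose one of the following moves:
\begin{itemize}
\item increase $f$ by $2$ at index $i$;
\item increase both $f$ and $g$ by $1$ at one of the $b$ indices in $[i-b+1,i]$;
\item increase $g$ by $1$ at index $i$ and again at index $i+1$.
\end{itemize}
Exactly $T_\ell(b)$ sequences of moves end with $f=g=\ell$, and all of them satisfy (\ref{eq:parity}). The resulting descendant has $z_i\equiv y_i+g(i)\pmod2$. Since $g$ increases by at most one at each index, $\bz$ determines $g$, and hence the moves.
\end{IEEEproof}

\subsection{From Common Descendants to Lattice Paths}
Fix an admissible pair $\bx,\by$ of length $m+\ell b$. A \textbf{cell} is a point of $\mathcal G=[0,\ell]^2$, ordered coordinatewise. The cell $(f,g)$ is \textbf{even} or \textbf{odd} according to the parity of $f+g$. It is \textbf{open} at time $i\in[1,m]$ if $x_{i+fb}=y_{i+gb}$, and \textbf{closed} otherwise. All cells are closed at time $m+1$, and points outside $\mathcal G$ are always closed. Our paths use the \textbf{single steps} $\sX=(1,0)$, $\sY=(0,1)$ and the \textbf{diagonal step} $\sD=(1,1)$.

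For a cell $Q=(f,g)$, define
\begin{align*}
\cS(i,Q)&:=\{\bz=z_i\cdots z_m:\ \bz\preceq\bx_{\geq i+fb},\ \bz\preceq\by_{\geq i+gb}\},&&i\in[1,m+1],\\
\cE(i,Q)&:=\{\bz\in\cS(i,Q):\ z_i\notin\{x_{i+fb},y_{i+gb}\}\},&&i\in[1,m].
\end{align*}
Both sets are empty for $Q\notin\mathcal G$. For a cell $Q$, the set $\cS(m+1,Q)$ consists of the empty sequence. The sets $\cS(i,Q)$ shrink as $Q$ increases, and $\cE(i,Q)\subseteq\cS(i,Q+\sD)$ by Claim \ref{cla:basic}. We want to bound $|\cS(1,(0,0))|$.

Let $L(Q)$ be the least $i$ with $\cS(i,Q)\neq\emptyset$. Let $R(Q)$ be the largest $s\leq m+1$ for which there are cells $Q_1\leq\cdots\leq Q_{s-1}\leq Q$ with $Q_i$ open at time $i$. Both functions are nondecreasing in $Q$. They are analogues of the furthest-reaching points used in string comparison \cite{Myers}. Whenever $Q$ and $Q+\sD$ are cells,
\begin{equation}\label{eq:window}
L(Q+\sD)\geq R(Q)-b+1 .
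\end{equation}
Indeed, if $j=L(Q+\sD)\leq R(Q)-b$, then $\bx_{[1,j+b-1+fb]}$ and $\by_{[1,j+b-1+gb]}$ have a common descendant of length $j+b-1$. Appending an element of $\cS(j,Q+\sD)$ gives a common descendant of $\bx$ and $\by$ of length $m+b$, contrary to admissibility.

The set of \textbf{labels} at $Q$ is
\[
\Phi(Q):=\{j\in[L(Q+\sD),R(Q)-2]:\ Q+\sX\text{ and }Q+\sY\text{ are closed at time }j\},
\]
and it is empty unless both $Q$ and $Q+\sD$ are cells. By (\ref{eq:window}), $|\Phi(Q)|\leq w$. In a \textbf{labelled path}, each diagonal step carries a label from the set $\Phi$ of its starting cell.

\begin{lemma}\label{lem:paths}
There is a set $\cP$ of labelled paths from $(0,0)$ to $(\ell,\ell)$ with $|\cD_{\ell,b}(\bx)\cap\cD_{\ell,b}(\by)|\leq|\cP|$ and the following property. If a path in $\cP$ enters a cell $C$ by a diagonal step labelled $j$ and leaves it by a diagonal step labelled $j'$, then $j\leq j'$ and $C$ is open at all times in $[j,j']$.
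\end{lemma}

\begin{IEEEproof}
For $s\in[2,m+1]$, put $a(s,Q):=|\cS(s,Q)|+|\cE(s-1,Q)|$. We need three facts about a cell $Q=(f,g)\neq(\ell,\ell)$.
\begin{enumerate}[(a)]
\item If $Q$ is open at time $s$, then $|\cS(s,Q)|=a(s+1,Q)$. This follows by splitting according to the first symbol.

\item If $Q$ is closed at time $s$, then $\cS(s,Q)=\cS(s,Q+\sX)\cup\cS(s,Q+\sY)$ and, for $s\geq2$,
\[
a(s,Q)\leq a(s,Q+\sX)+a(s,Q+\sY).
\]
The identity follows from Claim \ref{cla:basic}, and is trivial for $s=m+1$. For the inequality, consider the sequences of $\cE(s-1,Q)$ lying in neither $\cE(s-1,Q+\sX)$ nor $\cE(s-1,Q+\sY)$. They belong to $\cS(s-1,Q+\sD)$ and all start with $x_{s-1+(f+1)b}$. Removing this symbol injects them into $\cS(s,Q+\sD)$. The elements of that set are counted twice in $|\cS(s,Q+\sX)|+|\cS(s,Q+\sY)|$.

\item If $Q'\in\{Q+\sX,Q+\sY\}$ is open at time $j$, then $\cE(j,Q)\subseteq\cE(j,Q')$. Indeed, $\cE(j,Q)\subseteq\cS(j,Q')$, and the one symbol excluded at $Q'$ is already excluded at $Q$.
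\end{enumerate}

We repeatedly bound $|\cS(1,(0,0))|$ by a sum of terms. A term is either \emph{plain}, $|\cS(s,Q)|$, or \emph{augmented}, $a(s,Q)$. It satisfies $s\leq R(Q)$ and carries a labelled path from $(0,0)$ to $Q$. Zero terms are discarded. A term at $(\ell,\ell)$ is final and equals $1$. Every other term is replaced as follows.
\begin{enumerate}[1)]
\item If $Q$ is closed at time $s$, use (b) to replace it by two terms of the same kind, extending the path by $\sX$ and by $\sY$.

\item If $Q$ is open at time $s$ and the term is plain, use (a) to replace it by $a(s+1,Q)$.

\item If $Q$ is open at time $s$ and the term is augmented, it equals $a(s+1,Q)+|\cE(j,Q)|$, where $j=s-1$. Keep the first summand, with the same path. For the second, take single steps from $Q$ into cells open at time $j$ for as long as possible, ending at $Q'$. By (c), $|\cE(j,Q)|\leq|\cS(j,Q'+\sD)|$. Use this plain term, and extend the path by those single steps and a diagonal step labelled $j$.
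\end{enumerate}
In the last two rules, $s+1\leq R(Q)$ because $Q$ is open at time $s$. So in the third rule $j\leq R(Q)-2\leq R(Q')-2$, and $j\geq L(Q'+\sD)$ unless the new term is zero. Thus $j\in\Phi(Q')$. The procedure terminates, since each replacement increases the cell, or keeps the cell and increases the time.

Let $\cP$ be the set of paths of the final terms. Distinct final terms have distinct paths. This is clear if their histories separate at the first rule. If they separate at the third, the next label on one path is $s-1$, while every label produced from $a(s+1,Q)$ is at least $s$. This proves the bound.

Finally, a diagonal step labelled $j$ into $C$ produces the plain term $|\cS(j,C)|$. If the next step is diagonal with label $j'$, the procedure remained at $C$ from time $j$ to time $j'+1$ without using the first rule. This gives the stated property.
\end{IEEEproof}

The next lemma expresses the competition between neighboring diagonals.

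\begin{lemma}\label{lem:compete}
Let $Q$ be a cell and $O\in\{Q+\sX,Q+\sY\}$. At most $w^2-\frac34w|\Phi(O)|$ pairs $(j,j')$ occur in paths of $\cP$ as the labels of two consecutive diagonal steps starting at $Q$.
\end{lemma}

\begin{IEEEproof}
We may assume that $Q+2\sD$ is a cell. Put $C=Q+\sD$. Then $C$ is one single step from $O$, so it is closed at every time in $\Phi(O)$. Since $O\leq C\leq O+\sD$, we also have $\Phi(O)\subseteq[L(C),R(C)-2]$. Let $v_1$ elements of $\Phi(O)$ be at most $R(Q)-2$, and let $v_2$ be larger.

The label $j$ lies in $[L(C),R(Q)-2]\setminus\Phi(O)$, so it has at most $w-v_1$ values. By Lemma \ref{lem:paths}, $j'$ is smaller than each of the $v_2$ larger elements. Hence $j'\leq R(C)-2-v_2$. Also $j'\geq R(C)-b+1$ by (\ref{eq:window}), so $j'$ has at most $w-v_2$ values. As $v_1+v_2=|\Phi(O)|\leq w$,
\[
(w-v_1)(w-v_2)\leq w^2-w|\Phi(O)|+\tfrac14|\Phi(O)|^2\leq w^2-\tfrac34w|\Phi(O)|.
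\]
\end{IEEEproof}

\subsection{The Exact Constant for Long Bursts}
Give an unlabelled path with $r$ diagonal steps the \textbf{weight} $w^r$. All paths from $(0,0)$ to $(\ell,\ell)$ have total weight $U_\ell(b)$. Call a path \textbf{regular} if all its diagonal steps start at even cells. The regular paths from $(0,0)$ to an even cell $P=(f,g)$ have total weight
\[
T(P):=[X^fY^g]\big((X+Y)^2+wXY\big)^{(f+g)/2},
\]
and $T((\ell,\ell))=T_\ell(b)$. We show that $\cP$ omits at least as many regular paths as it contains irregular ones.

\begin{lemma}\label{lem:exact}
If $\ell\geq2$ and $w\geq5\ell^3$, then $|\cP|\leq T_\ell(b)$.
\end{lemma}

\begin{IEEEproof}
Add unused labels so that each diagonal step from an even cell has exactly $w$ labels. There are then $T_\ell(b)$ regular labelled paths to $(\ell,\ell)$.

For an odd cell $O$ with $O+\sD\in\mathcal G$, let $P_O$ be whichever of $O-\sX$ and $O-\sY$ is nearer to the main diagonal. Both $P_O$ and $P_O+2\sD$ are even cells. Put
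\[
Z:=\sum_O|\Phi(O)|\;T(P_O)\;T\big((\ell,\ell)-P_O-2\sD\big).
\]

\emph{Omitted regular paths.} By Lemma \ref{lem:compete}, at least $\frac34w|\Phi(O)|$ label pairs for two diagonal steps from $P_O$ never occur in $\cP$. A path has fewer than $\ell$ pairs of consecutive diagonal steps, and a cell equals $P_O$ for at most two cells $O$. Hence the number of regular labelled paths outside $\cP$ is at least
\begin{equation}\label{eq:loss}
\frac{3w}{8\ell}Z\geq\frac{15}8\ell^2Z.
\end{equation}

\emph{Irregular paths.} In each irregular path of $\cP$, select a diagonal step from an odd cell $O=(f,g)$ for which $\delta=|f-g|$ is least. Fix $O$; by symmetry we may take $f>g$. We bound the total weight of the possible initial parts, from $(0,0)$ to $O$.

Put $\lambda=e^{1/10}$ and note that $\ell^2/w\leq1/10$. For $0\leq r<\ell$,
\[
U_r(b)=w^r\sum_{k=0}^r\frac{(r+k)!}{(r-k)!\,k!^2\,w^k}\leq w^re^{r(r+1)/w}\leq\lambda w^r .
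\]
Consider the strip of cells whose coordinates differ by at most $\delta-1$. Within it, the initial part takes diagonal steps only from even cells. Its portions outside the strip are of two kinds.
\begin{itemize}
\item A detour leaves the strip by a single step and returns by a single step to the same boundary diagonal. Its displacement is $r\sD$ for some $r\geq1$. The detours with a given start and given $r$ have total weight at most $2U_{r-1}(b)\leq(2\lambda/w)w^r$.
\item The final portion leaves the strip by $\sX$ and then has displacement $r\sD$, where $0\leq r<\ell$. For given $r$, these portions have total weight at most $\lambda w^r$.
\end{itemize}
Replace each such portion by $r$ diagonal steps. The boundary diagonals consist of even cells, so the result is a regular path to $P_O$, with fewer than $\ell$ diagonal steps.

To reverse this operation, we choose the final $r$, choose which blocks of consecutive diagonal steps came from detours, and restore the portions. There are at most $\ell^2/2$ candidate blocks. So the initial parts have total weight at most
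\[
\ell\lambda\,(1+2\lambda/w)^{\ell^2/2}\,T(P_O)\leq\ell\lambda e^{\lambda/10}\,T(P_O)\leq\tfrac54\ell\,T(P_O).
\]
Rotating $\mathcal G$ by a half turn shows that the parts from $O+\sD$ to $(\ell,\ell)$ have total weight at most $\frac54\ell\,T((\ell,\ell)-P_O-2\sD)$. The selected step has $|\Phi(O)|$ labels. Thus $\cP$ has at most $\frac{25}{16}\ell^2Z$ irregular paths, which does not exceed (\ref{eq:loss}).
\end{IEEEproof}

\subsection{An Upper Bound Uniform in $\ell$}

\begin{lemma}\label{lem:uniform}
If $w>32$, then $|\cP|\leq\sqrt{w/(w-32)}\;T_\ell(b)$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma=\sqrt{w/8}>2$, and choose $\rho\in(0,1)$ with $\rho+\rho^{-1}=\sigma$. For $d\in\mathbb Z$, define
\begin{gather*}
\Psi_{-2}(d)=0,\qquad\Psi_{-1}(d)=\frac{\rho^{|d|}}{3\sigma},\qquad\Psi_0(d)=\rho^{|d|},\\
\Psi_k(d)=\Psi_{k-2}(d-2)+b\,\Psi_{k-2}(d)+\Psi_{k-2}(d+2)\qquad(k\geq1).
\end{gather*}
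Clearly $\Psi_k(d)\geq w\Psi_{k-2}(d)$ for $k\geq0$. Moreover,
\begin{equation}\label{eq:smooth}
\Psi_{k+1}(d-1)+\Psi_{k+1}(d+1)\leq3\sigma^2\Psi_k(d)=\tfrac38w\,\Psi_k(d)\qquad(k\geq-1).
\end{equation}
For $k=-1$, this says $\rho^{|d-1|}+\rho^{|d+1|}\leq\sigma\rho^{|d|}$. For $k=0$, it follows from the same inequality and
\[
\Psi_1(d)\leq\frac{b+\rho^2+\rho^{-2}}{3\sigma}\,\rho^{|d|}=3\sigma\rho^{|d|}.
\]
The recurrence then gives (\ref{eq:smooth}) for all larger $k$.

Let $\pi$ be an initial part of a path in $\cP$, ending at $Q=(f,g)$. Put $k=2\ell-f-g$ and $d=f-g$. Let $\mu(\pi)$ be the number of paths in $\cP$ beginning with $\pi$, and let $h(\pi)\leq w$ be the number of labelled diagonal steps that follow $\pi$ in these paths. We prove by induction on $k$ that
\begin{equation}\label{eq:potential}
\mu(\pi)\leq\Psi_k(d)-\tfrac12\big(w-h(\pi)\big)\Psi_{k-2}(d).
\end{equation}
For $k=0$, both sides equal $1$. For $k=1$, we have $\mu(\pi)=1$ and $|d|=1$, and the right side is at least $\frac w2\Psi_{-1}(d)=\frac43\sigma\rho>1$.

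Let $k\geq2$. Put $h=h(\pi)$ and $\phi=\max\{|\Phi(Q+\sX)|,|\Phi(Q+\sY)|\}$. Let $H$ be the sum of $h(\pi')$ over the $h$ extensions $\pi'$ of $\pi$ by one diagonal step. Lemma \ref{lem:compete} gives $H\leq w^2-\frac34w\phi$. We apply the induction hypothesis to the three ways of continuing $\pi$.
\begin{itemize}
\item A diagonal step contributes at most $h\Psi_{k-2}(d)-\frac12(hw-H)\Psi_{k-4}(d)$.
\item Two single steps contribute at most $\Psi_{k-2}(d-2)+2\Psi_{k-2}(d)+\Psi_{k-2}(d+2)$.
\item A single step followed by a diagonal step requires $k\geq3$. By (\ref{eq:smooth}), it contributes at most $\frac38w\phi\,\Psi_{k-4}(d)$.
\end{itemize}
Adding these and using $\Psi_{k-2}(d)\geq w\Psi_{k-4}(d)$, we get
\begin{align*}
\mu(\pi)&\leq\Psi_k(d)-(w-h)\Psi_{k-2}(d)-\tfrac12\big(hw-H-\tfrac34w\phi\big)\Psi_{k-4}(d)\\
&\leq\Psi_k(d)-\tfrac12(w-h)\Psi_{k-2}(d)-\tfrac12\big(w^2-H-\tfrac34w\phi\big)\Psi_{k-4}(d).
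\end{align*}
This proves (\ref{eq:potential}).

Taking $\pi$ to be the empty path gives
\[
|\cP|\leq\Psi_{2\ell}(0)=\sum_{r\in\mathbb Z}\rho^{2|r|}\,[u^r](u+b+u^{-1})^\ell .
\]
Each coefficient equals $\frac1{2\pi}\int_0^{2\pi}(b+2\cos\theta)^\ell\cos(r\theta)\,d\theta$, so it is at most the central one, $T_\ell(b)$. Finally,
\[
\sum_{r\in\mathbb Z}\rho^{2|r|}=\frac{1+\rho^2}{1-\rho^2}=\frac{\sigma}{\sqrt{\sigma^2-4}}=\sqrt{\frac w{w-32}} .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:del}]
Equation (\ref{eq:asym}) is Lemma \ref{lem:lift}. Statement (i) follows from Lemmas \ref{lem:lower} and \ref{lem:paths}, since there are at most $U_\ell(b)$ labelled paths. Statement (iii) follows from Lemma \ref{lem:uniform}.

For (ii), the two bounds in (i) coincide when $b=2$ or $\ell=1$, and Lemma \ref{lem:exact} covers $b\geq5\ell^3+2$ with $\ell\geq2$. Now let $\ell=2$ and $\phi=\max\{|\Phi((1,0))|,|\Phi((0,1))|\}$. The set $\cP$ has at most $6$ paths without a diagonal step and at most $4w+2\phi$ paths with exactly one. By Lemma \ref{lem:compete}, it has at most $w^2-\frac34w\phi$ paths with two. For $w\geq3$, the total is at most $w^2+4w+6=b^2+2=T_2(b)$.
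\end{IEEEproof}

\begin{corollary}
Let $b=2$ or $b\geq5$. Every $q$-ary code correcting one $b$-burst-deletion can be reconstructed from $b^2+3$ distinct reads, each affected by two $b$-burst-deletions. For all sufficiently large $n$, there is such a code for which $b^2+2$ reads do not suffice.
\end{corollary}

\section{Conclusion}
We studied how many reads are needed when a code correcting $\ell-1$ bursts is used on a channel producing $t$ bursts. For insertions, the number is now known exactly for all parameters. For deletions, we found its order of growth, its leading constant for $b=2$ and $b\geq5\ell^3+2$, and an estimate of that constant which is uniform in $\ell$ for $b\geq35$. Two questions remain.
\begin{itemize}
\item Does $c_{q,b}(\ell)=T_\ell(b)$ hold for every $b\geq2$ and every $\ell$?
\item What are the lower-order terms of $N^-_{q,b}(n,\ell,t)$ when $b\geq2$ and $t>\ell\geq2$?
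\end{itemize}

\end{document}
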